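# STRATEGIC EXPERIMENTATION IN SHORT PERIODS: PUBLIC RANDOMIZATION AND A TWO-THIRDS BOUND

Claude

*Autonomous unpublished manuscript*

The continuous-time experimentation game of Bolton and Harris has a unique symmetric Markov equilibrium payoff, with or without public randomization. This paper studies symmetric stationary Markov equilibria with public randomization when the same game is played in short discrete periods. With two players, all equilibrium payoffs converge to the Bolton–Harris payoff. With three or more, there is a continuum of limits, some higher and some lower. In these limits the shadow value of experimentation need not equal its opportunity cost, even where players randomize. At smooth points where the collective incentive to experiment lies between 1 and $N-1$, the ratios of value to cost that occur as the number $N$ of players varies are exactly the numbers greater than $2/3$. A weaker bound, valid wherever a limit payoff exceeds the safe payoff, keeps all limits away from the full-information payoff, uniformly in $N$.

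KEYWORDS: Two-armed bandit, frequent actions, public randomization, Harnack inequality.

## 1. INTRODUCTION

THIS PAPER ASKS HOW MUCH of the theory of Bolton and Harris (1999) survives when players act at short intervals rather than continuously. In that theory, $N$ players face the same two-armed bandit with Brownian payoffs and see one another's results. The symmetric Markov equilibrium is unique. Wherever it prescribes partial experimentation, the shadow value of an experiment equals its opportunity cost. Bolton and Harris also argue, in their Section 9, that a referee who publicly draws the players' actions by lot cannot change the symmetric equilibrium payoff.

These conclusions rest on the fact that, in continuous time, the first and the $K$th simultaneous experiment are worth the same. With periods of length $\Delta$, the worth of the $K$th experiment is an average of the curvature of the value function over a window whose width is of order $\sqrt{K\Delta}$. If the value function is smooth, the window hardly matters. But the value function may have ripples of height $\Delta$ and width $\sqrt\Delta$. Such ripples vanish in the limit, while their effect on incentives does not. We show that they can sustain themselves in equilibrium, and we bound what they can achieve.

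We keep the solution concept of Bolton and Harris's Section 9. Equilibria are symmetric and stationary, and the referee's lottery depends on the current belief alone. There are three main results, each valid for all parameter values.

First, the Bolton–Harris payoff is the only limit of equilibrium payoffs if $N=2$, and only then (Theorems 7 and 11). For every $N\ge3$ there is a continuum of better limits, in which experimentation continues to more pessimistic beliefs, and a continuum of worse ones.

Secondly, the departure from the continuous-time rule has a sharp limit (Theorems 12 and 15). Let $\beta$ be the collective incentive to experiment, that is, the gain over the safe payoff divided by the opportunity cost. In continuous time the ratio of shadow value to cost is 1 whenever $0<\beta\le N-1$. In a limit of discrete-time equilibria, this ratio exceeds $2/3$ at every smooth point with $\beta\ge1$. Conversely, every number above $2/3$ occurs as the ratio at a point with $1<\beta<N-1$, once $N$ is large enough.

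Thirdly, the ratio is at least $(1+2\sqrt2)/7>1/2$ whenever $\beta>0$. Limit payoffs therefore stay away from the full-information payoff however many players there are (Corollary 13).

The closest work is Hörner, Klein, and Rady (2022), who use the same discretization and also allow public randomization. They show that, with history-dependent strategies, limit payoffs range from the single-agent payoff to the efficient one, and they contrast this with the Markov equilibrium of the continuous-time game. The equilibria below are themselves Markov, and no deviation triggers a punishment. The same authors note that some continuous-time equilibria of Keller, Rady, and Cripps (2005) have no discrete-time counterpart. The failure found here runs in the opposite direction.

Several tools are borrowed. That actions which affect a variance can matter in short periods is known from Fudenberg and Levine (2007). Public randomization convexifies the stage-game payoffs as in Nowak and Raghavan (1992). The upper limits of Section 6 are used as in Barles and Souganidis (1991), and the two-player proof is in the spirit of Tartar (1979). The Harnack inequality is an elementary case of that of Li and Yau (1986).

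Section 2 sets out the game, and Section 3 collects the limiting arguments. Section 4 treats two players and Section 5 three or more. Section 6 proves the lower bounds, and Section 7 shows that $2/3$ cannot be improved.

## 2. THE DISCRETE-TIME GAME

### 2.1. *Rules*

There are $N\ge2$ players. Periods have length $\Delta$, and the discount factor is $\delta=e^{-r\Delta}$. The safe action yields $s\Delta$ in expectation. The risky action yields a normal payoff with mean $\mu\Delta$ and variance $\sigma^2\Delta$, independently across players and periods given $\mu$. Here $\mu\in\{l,h\}$ is unknown and $l<s<h$. All actions and payoffs are public.

Let $p$ be the common belief that $\mu=h$. The opportunity cost of experimenting is $c(p)=s-ph-(1-p)l$, which vanishes at a belief $b\in(0,1)$. We measure payoffs net of $s$. Thus a player who takes actions $a_t\in\{0,1\}$, with 1 denoting the risky action, obtains $-E\sum_t(1-\delta)\delta^ta_tc(p_t)$.

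At the start of each period a referee draws an action profile and announces it to everyone.

DEFINITION 1: An *equilibrium* is a Borel map from beliefs to permutation-invariant distributions on $\{0,1\}^N$ with the following property. At every belief, and after every announcement that has positive probability there, obedience is optimal for each player if the others always obey. The equilibrium *payoff* $w(p)$ is a player's expected payoff before the announcement. A *limit payoff* is a uniform limit of equilibrium payoffs along a sequence $\Delta\to0$, with $N$ fixed.

We write $\|\cdot\|$ for the supremum norm, and put

$$\tau=e^{r\Delta}-1,\qquad \epsilon^2=\frac{(h-l)^2\Delta}{\sigma^2},\qquad \kappa=\frac{(h-l)^2}{2r\sigma^2},\qquad \nu=1-\frac1N,$$

$$z=\ln\frac p{1-p},\qquad \omega=\sqrt{p(1-p)},\qquad Lw=\kappa\,\omega^4\,\frac{d^2w}{dp^2}.$$

Thus $Lw$ is the shadow value of experimentation. Functions of $p$ are also regarded as functions of $z$, and subscripts on $p$ and $z$ correspond. The myopic payoff is $\underline w=\max\{0,-c\}$, and the full-information payoff is $\bar w=p(h-s)$.

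### 2.2. *Beliefs*

Let $\varphi_t$ be the normal density with mean 0 and variance $t$. Let $G^t$ be convolution with $\varphi_t$, and write $G=G^1$. After $K\ge1$ experiments, the increment of $z$ is normal with variance $t=K\epsilon^2$ and mean $\pm t/2$, according to the state. The new log-odds $z'$ therefore have density

$$e^{-t/8}\,\frac{\omega(z)}{\omega(z')}\,\varphi_t(z'-z).\tag{1}$$

The corresponding expectation operator is the $K$th power of the one-experiment operator $Q$. It fixes affine functions of $p$. By Taylor's theorem, $(Q^K\phi-\phi)/\tau\to KL\phi$ uniformly as $\Delta\to0$, for every $\phi\in C^2[0,1]$.

We need two consequences of (1). The first is the Harnack inequality

$$Q^{K-1}x\le e^{\epsilon^2/8}\sqrt{\frac K{K-1}}\;Q^Kx\qquad(x\ge0,\ K\ge2),\tag{2}$$

which follows on comparing the densities pointwise.

The second is a tail estimate. Let $z_-<z_0<z_+$ satisfy $a=2z_0-z_--z_+>0$, and put $t=(N-1)\epsilon^2$. Then, for all $z\ge z_0$ and $z'\in[z_0,z_+]$,

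$$Q^{N-1}1_{[0,p_-]}(z)\le\frac{\omega(z)}{\omega(z_-)}e^{-(z-z_-)^2/2t}\le\frac{\omega(z)}{\omega(z_-)}e^{-a^2/2t}e^{-(z-z')^2/2t}.\tag{3}$$

For the first inequality, use $(z-z'')^2\ge(z-z_-)^2+(z_--z'')^2$ for $z''\le z_-$ in (1). For the second, use $z-z_-\ge|z-z'|+a$.

### 2.3. *Incentives*

Given a bounded Borel function $w$, define

$$d=\frac{Qw-w}\tau-c,\qquad f_K=\frac{Q^Kw-w}\tau-\frac{Kc}N=K\nu c+\sum_{j=0}^{K-1}Q^jd.\tag{4}$$

Then $Q^{K-1}d$ is the net private value of the $K$th experiment. Call $K\in\{0,\dots,N\}$ *stable* at $p$ if both of the following hold:

- $K=0$ or $Q^{K-1}d(p)\ge0$;
- $K=N$ or $Q^Kd(p)\le0$.

LEMMA 2: *A bounded Borel function $w$ is an equilibrium payoff iff at every belief*

$$f_K\le w\le f_{K'}\quad\text{for some stable }K\text{ and }K'.\tag{5}$$

*Every equilibrium payoff satisfies $\underline w\le w\le\bar w$.*

PROOF: With continuation payoff $w$, a player who takes action $a$ when $K$ players experiment in all obtains $\delta(Q^Kw-\tau ac)$. An announcement therefore admits no profitable one-shot deviation iff its $K$ is stable. The payoff from obeying a symmetric lottery is the unique bounded solution of $w=\delta E[Q^Kw-\tau Kc/N]$, that is, of $w=Ef_K$. Condition (5) says that some lottery over stable numbers satisfies this equation. There are finitely many $K$, so the lottery can be chosen measurably. The one-shot deviation principle now gives the first claim.

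Always playing safe yields 0, and always playing risky yields $-c$. Finally, flow payoffs never exceed the martingale $\bar w(p_t)$. *Q.E.D.*

The upper half of (5) will be checked as follows:

$$\text{if }c\ge0\text{ and }Q^{K-1}d\ge0\text{ at }p,\text{ then }f_{K'}\ge f_K\text{ for some stable }K'.\tag{6}$$

Indeed, take the least $K'\ge K$ such that $K'=N$ or $Q^{K'}d\le0$, and apply (4).

## 3. PASSING TO THE LIMIT

### 3.1. *The Continuous-Time Benchmark*

Let $\mathscr W$ be the set of continuous functions $w$ on $[0,1]$ such that $\underline w\le w\le\bar w$ and $w'$ is locally Lipschitz on $(0,1)$. We use the following facts from Bolton and Harris (1999, Lemma 6, Section 5.4, Theorem 11, and equation (10)).

The symmetric Markov equilibrium of the continuous-time game has a payoff $w_\dagger\in\mathscr W$, and there are cutoffs $0<\underline p<\bar p<b$. The function $w_\dagger$ vanishes exactly on $[0,\underline p]$. The ratio $\beta_\dagger=w_\dagger/c$ increases strictly on $[\underline p,b)$ and equals $N-1$ at $\bar p$. Finally,

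$$Lw_\dagger=\max\{c,\ (w_\dagger+c)/N\}\quad\text{on }(\underline p,1).$$

In particular, $Lw_\dagger=c$ on $(\underline p,\bar p]$.

We shall perturb this equation. Fix $p_0\in[0,\bar p)$. For a bounded function $q$ with compact support in $(p_0,b)$, put

$$F_q(p,x)=\begin{cases}c(p)&\text{if }p\le p_0,\\ \max\{c(p)+q(p),\ (x+c(p))/N\}&\text{if }p>p_0.\end{cases}$$

Say that $w$ *solves* $(E_q)$ if $w\in\mathscr W$ and $Lw=F_q(p,w)$ almost everywhere on $\{w>0\}$. The function $w_\dagger$ solves $(E_0)$, whatever $p_0$ is.

Any solution is convex, because $F_q(p,w)\ge0$, and $Lw=0$ almost everywhere on $\{w=0\}$. Its zero set is therefore an interval $[0,a]$, and we call $a$ its cutoff. The cutoff is positive, because $c/\omega^4$ is not integrable at 0.

LEMMA 3: *Let $w_1$ and $w_2$ solve $(E_{q_1})$ and $(E_{q_2})$. Then*

$$w_2-w_1\le\frac1\kappa\int(q_1-q_2)^+\,\omega^{-4}\,dp.$$

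*In particular, solutions are unique. If $q_1\le q_2$ and $w_1\ne w_2$, then $w_1>w_2$ on $[a_2,1)$, where $a_2$ is the cutoff of $w_2$.*

PROOF: On a component of $\{w_2>w_1\}$ we have $w_2>0$, and so

$$L(w_2-w_1)\ge F_{q_2}(p,w_2)-F_{q_1}(p,w_1)\ge-(q_1-q_2)^+.$$

The difference vanishes at both ends of the component, and the Green function of a subinterval of $[0,1]$ is at most 1. This proves the inequality.

If $q_1\le q_2$, then $x=w_1-w_2\ge0$, and $Lx\le x/N$ on $(a_2,1)$. Suppose that $x$ has a zero in $[a_2,1)$. Then $x'=0$ there too, and Gronwall's inequality gives $x=0$ on $[a_2,1)$. Hence $w_1(a_2)=0$, and $w_1=w_2$ everywhere. *Q.E.D.*

### 3.2. *Compactness*

Write $\langle f,g\rangle=\int fg\,\omega^{-4}dp$, and let $\rightharpoonup$ denote weak* convergence in $L^\infty$.

LEMMA 4: *Consider a sequence $\Delta\to0$.*

*(i) Suppose that $\underline w\le w_\Delta\le\bar w$ and that the associated functions $d_\Delta$ are uniformly bounded. Then, along a subsequence, $w_\Delta$ converges uniformly to some $w\in\mathscr W$, and $d_\Delta\rightharpoonup Lw-c$.*

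*(ii) Suppose that the functions $x_\Delta$ are uniformly bounded and $x_\Delta\rightharpoonup x$. Then $Q^jx_\Delta\rightharpoonup x$ for each $j\ge0$. Moreover, for every continuous $\zeta$ with compact support in $(0,1)$,*

$$\liminf\,\langle\zeta^2x_\Delta,Q^jx_\Delta\rangle\ge\langle\zeta x,\zeta x\rangle.$$

PROOF: (i) We have $\|Q^nw_\Delta-w_\Delta\|\le Cn\tau$. Fix $t>0$ and take $n=\lceil t/\epsilon^2\rceil$. The functions $Q^nw_\Delta$ are eventually within $C't$ of $w_\Delta$, and by (1) they are uniformly Lipschitz on compact subsets of $(0,1)$. Since $t$ is arbitrary and $\underline w=\bar w$ at 0 and 1, the Arzelà–Ascoli argument yields a subsequence with a continuous uniform limit $w$. We may also assume that $d_\Delta\rightharpoonup d$.

By (1), $Q$ is symmetric for $\langle\cdot,\cdot\rangle$. So for smooth $\zeta$ with compact support in $(0,1)$,

$$\langle\zeta,c+d_\Delta\rangle=\langle(Q\zeta-\zeta)/\tau,w_\Delta\rangle\to\kappa\int\zeta''w\,dp.$$

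(The Gaussian tails of $Q\zeta$ contribute $o(1)$.) Hence $Lw=c+d$ in the sense of distributions, and $w\in\mathscr W$.

(ii) The map $f\mapsto f/\omega$ is an isometry onto $L^2(dz)$, and it turns $Q^j$ into $e^{-j\epsilon^2/8}G^{j\epsilon^2}$. So $Q^j$ is self-adjoint and positive semidefinite, and it tends strongly to the identity. Also $\zeta Q^jx_\Delta-Q^j(\zeta x_\Delta)\to0$ uniformly. The first claim follows. The second follows on expanding

$$0\le\langle\zeta x_\Delta-\zeta x,\ Q^j(\zeta x_\Delta-\zeta x)\rangle.\qquad\textit{Q.E.D.}$$

### 3.3. *Candidate Payoffs*

All our equilibria come from one monotone equation, in which the ripples $q_\Delta$ are prescribed in advance. Fix $p_0\in(\underline p,\bar p)$. Let $q_\Delta$ be uniformly bounded Borel functions that vanish outside a fixed compact subset of $(p_0,b)$, and suppose that $q_\Delta\rightharpoonup q$. Given $w$, put

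$$\Psi=\begin{cases}d&\text{on }[0,p_0],\\ \min\{d-q_\Delta,\ f_N-w\}&\text{on }(p_0,1].\end{cases}$$

A *candidate* is a Borel function $w_\Delta$ between $\underline w$ and $\bar w$ for which $\Psi\le0$ everywhere, with equality where $w_\Delta>0$.

LEMMA 5: *Candidates exist, and their functions $d_\Delta$ are uniformly bounded. Any limit point $w$ satisfies $Lw\ge F_q(p,w)$ almost everywhere on $\{w>0\}$. Equality holds almost everywhere on any open subset of $\{w>0\}$ on which $q_\Delta$ eventually vanishes.*

PROOF: Candidates are the fixed points between $\underline w$ and $\bar w$ of the operator

$$Tw=\begin{cases}\max\{0,\ Qw-\tau c\}&\text{on }[0,p_0],\\ \max\{0,\ \min\{Qw-\tau(c+q_\Delta),\ \delta(Q^Nw-\tau c)\}\}&\text{on }(p_0,1].\end{cases}$$

This operator is monotone, and it is continuous under bounded pointwise convergence. Using $Q\underline w\ge-c$, $Q\bar w=\bar w\ge-c$, and $\delta(1+\tau)=1$, we obtain $T\underline w\ge\underline w$ and $T\bar w\le\bar w$. So $T^n\underline w$ increases to a candidate.

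We have $d_\Delta\ge q_\Delta$ where $w_\Delta>0$, and $d_\Delta\ge-c$ where $w_\Delta=0$. So $d_\Delta\ge-C$. At each belief, either $d_\Delta\le q_\Delta$ or $f_N\le w_\Delta$. In the second case (4) gives $d_\Delta\le w_\Delta+(N-1)(C-c)$. Hence $d_\Delta$ is uniformly bounded.

Let $d=Lw-c$. By Lemma 4, on $\{w>0\}$ we have $d=0$ below $p_0$, and

$$d\ge q,\qquad (N-1)c+Nd-w\ge0$$

above $p_0$. This is the asserted inequality. Finally, let $\zeta$ be supported above $p_0$, in an open set of the kind described. On its support, $d_\Delta(f_N-w_\Delta)=0$ eventually. Lemma 4(ii) then gives $\langle\zeta^2d,(N-1)c+Nd-w\rangle\le0$. Both factors are nonnegative, so at almost every point one of them vanishes. *Q.E.D.*

LEMMA 6: *Suppose that a candidate satisfies $w_\Delta<\nu c$ on $[0,p_0]$ and $w_\Delta>0$ on $[p_0,1]$. Then (5) holds at every $p\le p_0$ and at $p=1$. It also holds at every $p>p_0$ at which $q_\Delta=0$ and $Q^{N-1}d_\Delta\ge0$.*

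PROOF: If $p\le p_0$, then 0 is stable and $f_0=0\le w_\Delta$. This suffices when $w_\Delta=0$. When $w_\Delta>0$, we have $d_\Delta=0$ and $f_1=\nu c>w_\Delta$, and (6) applies.

In the last case of the lemma, $N$ is stable and $f_N\ge w_\Delta$. Either $f_N=w_\Delta$, or else $d_\Delta=0$ and 0 is stable. This case includes $p=1$, where $Q^{N-1}d_\Delta=-c>0$. *Q.E.D.*

## 4. TWO PLAYERS: CONVERGENCE

THEOREM 7: *Let $N=2$. Equilibria exist for all small $\Delta$, and the payoffs of any sequence of equilibria with $\Delta\to0$ converge uniformly to $w_\dagger$.*

With two players, the net values $d$ and $Qd$ of the two experiments must lie on opposite sides of their continuous-time level. But a function cannot be negatively correlated with its own Gaussian average. This leaves no room for a systematic deviation.

PROOF: Here $f_0=0$, $f_1=c/2+d$, and $f_2=c+d+Qd$. Let $w$ be an equilibrium payoff.

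We first bound $d$. If $d>0$, then some stable $K\ge1$ has $f_K\le w$, and $Qd\ge0$ if $K=2$. So $d\le w+|c|\le C$ everywhere. If $w=0$, then $d\ge-c$. If $w>0$, then some stable $K\ge1$ has $f_K\ge w$, so that either $d\ge0$ or $d\ge w-c-C$. Thus $d$ is bounded independently of $\Delta$.

Next put $e=(w-c)^+/2$. We claim that

$$(d-e)(Qd-e)\le0\quad\text{wherever }w>0.\tag{7}$$

If both factors are positive, then only 2 is stable, and $w=f_2>c+2e\ge w$. If both are negative and $e=0$, then only 0 is stable, and $w=0$. If both are negative and $e>0$, then $f_0=0$, $f_1<w/2$, and $f_2<w$, which violates (5). Each case is a contradiction, so (7) holds.

Now take a sequence of equilibria. Pass to a subsequence as in Lemma 4(i), and let $w$, $d$, and $e$ denote the limits. Apply Lemma 4(ii) to $x_\Delta=d_\Delta-e$, with $\zeta$ supported in $\{w>0\}$. By (7), $\zeta(d-e)=0$ almost everywhere. So $Lw=c+e=\max\{c,(w+c)/2\}$ on $\{w>0\}$, and $w=w_\dagger$ by Lemma 3.

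It remains to prove existence. As functions of the odds $p/(1-p)$, both $w_\dagger/(1-p)$ and $(1-p)/c$ are nonnegative, nondecreasing, and convex below $b$. Hence so is their product $\beta_\dagger$. The odds at which $\beta_\dagger=1/2$ are therefore at least the arithmetic mean of the odds at $\underline p$ and $\bar p$, which exceeds their geometric mean. We can thus choose $\underline p<p_-<p_0<\bar p<p_+$ with $\beta_\dagger(p_0)<1/2$ and $z_+-z_0<z_0-z_-$.

Take candidates with $q_\Delta=0$. By Lemmas 3–5 they converge to $w_\dagger$. For small $\Delta$, then, $d_\Delta\ge0$ on $[p_-,1]$, and the integral of $d_\Delta$ over $[\bar p,p_+]$ is bounded away from zero. By (1) and (3), the contribution of this interval to $Qd_\Delta$ outweighs that of $[0,p_-]$ at every $p\in(p_0,1)$. Lemmas 6 and 2 complete the proof. *Q.E.D.*

## 5. THREE OR MORE PLAYERS: MULTIPLICITY

### 5.1. *Blocks*

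Ripples are built from two blocks. These are functions of a variable $y$ that measures log-odds in units of $\epsilon$.

LEMMA 8: *There are bounded, compactly supported functions $\gamma_+$ and $\gamma_-$, with $\int\gamma_+>0>\int\gamma_-$, each of which satisfies:*

*(a) $G\gamma<0$ on the support of $\gamma$;*

*(b) $\max\{G\gamma,G^2\gamma\}>0$ everywhere;*

*(c) for each integer $j\ge1$, $G^j\gamma>0$ outside a compact set.*

*Moreover, $G^j\gamma_+\ge\varphi_j/8$ for all $j\ge2$.*

Think of $\gamma$ as the net value of the first experiment. By (a), either no experiment or a single one is stable. By (b), either the second or the third experiment is worth making. For $\gamma_-$ this is true at every point, although experiments lose money on average.

PROOF: Let $P$ be a polynomial of degree $n$ with $P(0)<0$ and $P(y)\to+\infty$ as $|y|\to\infty$. For $\eta\in(0,1]$, put

$$P_\eta(y)=\frac{\sinh\eta y}{\eta y}\,P\!\left(\frac{\sinh\eta y}\eta\right).$$

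Expanding in exponentials, we find that $P_\eta(y)=\int e^{ay}g(a)\,da$ for a step function $g$ supported in $|a|\le(n+1)\eta$. Let $\gamma(a)=e^{a^2/2}g(a)$. Then $G\gamma=P_\eta\varphi_1$. Hence, with $Z$ standard normal,

$$G^j\gamma(y)=\varphi_j(y)\,E\,P_\eta\!\left(y/j+\sqrt{1-1/j}\;Z\right),\qquad\int\gamma=E\,P_\eta(Z).\tag{8}$$

As $\eta\to0$, $P_\eta\to P$ locally uniformly. Also $C^{-1}y^2-C\le P_\eta(y)\le Ce^{(n+1)|y|}$, with $C$ independent of $\eta$. So (a) and (c) hold for small $\eta$. So does (b), provided that $\max\{P\varphi_1,G(P\varphi_1)\}>0$ everywhere.

For $\gamma_+$, take $P=y^2-1/4$. Then $P_\eta\ge y^2-3/8$ for small $\eta$, and (8) gives all the remaining claims about $\gamma_+$.

For $\gamma_-$, start from the signed measure with masses $-1$, $1.9$, and $-1$ at $0$, $1/2$, and $1$. Its total mass is negative. Its convolution with $\varphi_1$ is positive at 0 and 1, because $1.9e^{-1/8}>1+e^{-1/2}$. This convolution is therefore positive on $S=[-a,a]\cup[1-a,1+a]$ for some $a\in(0,1/4)$. The polynomial

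$$\Pi(y)=(y^2-a^2)((y-1)^2-a^2)$$

is negative in the interior of $S$ and positive off $S$. Spreading out the three masses slightly, we obtain a continuous, compactly supported function $U$ such that

$$U(0)\ne0,\qquad\int\Pi U^2\varphi_1<0,\qquad G(\Pi U^2\varphi_1)>0\text{ on }S.$$

Consider the measure $|\Pi|\varphi_1\,dy$ with a unit mass added at 0. It has exponential moments, so polynomials are dense in its $L^2$ space. The three displayed conditions are open in that space, so they hold for some polynomial $U$. Take for $P$ the sum of $\Pi U^2$ and a small positive constant. Then $P(0)<0$ and $EP(Z)<0$. Moreover $P>0$ off $S$, and $G(P\varphi_1)>0$ on $S$. *Q.E.D.*

### 5.2. *From Patterns to Equilibria*

DEFINITION 9: Let $N\ge3$ and $\beta_*\in(\nu,N-1)$. Let $\chi_n$ be uniformly bounded Borel functions that vanish outside $[-R_n,R_n]$, where $R_n=(n+\frac12)\ell$ for some $\ell>0$. Put $S_K=K\nu+\sum_{j=0}^{K-1}G^j\chi_n$. The sequence is a *pattern for $\beta_*$ with mean $\lambda$* if $\chi_n(R_n\,\cdot)\rightharpoonup\lambda$ on $[-1,1]$ and if, for some $\eta>0$ and all large $n$:

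(P1) wherever $\chi_n>0$, we have $G\chi_n\le-\eta$ and $S_1\le\beta_*-\eta$;

(P2) at each $y$ with $|y|\le R_n$, some $K\in\{2,\dots,N\}$ has $G^{K-1}\chi_n\ge\eta$ and $S_K\ge\beta_*+\eta$;

(P3) $S_N\ge\beta_*+\eta$ everywhere;

(P4) $G^{N-1}\chi_n(y)\ge0$ for $|y|>R_n$.

LEMMA 10: *Suppose that there is a pattern for $\beta_*$ with mean $\lambda$. Define $p_*$ by $\beta_\dagger(p_*)=\beta_*$, and put*

$$J=\{|z-z_*|\le\rho\},\qquad\hat c=c(p_*)\,\omega/\omega(p_*),\qquad q=\lambda\hat c\,1_J.$$

*For a suitable $p_0$ and every small $\rho>0$, there are equilibria for all small $\Delta$ whose payoffs converge uniformly to a solution $w$ of $(E_q)$. Moreover, $Lw=c+q$ on the interior of $J$, and $\|w-w_\dagger\|=O(\rho)$.*

We place the pattern on $J$. We also place one small extra block further down, to shield higher beliefs from the influence of the region in which nobody experiments.

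PROOF: Choose $\underline p<p_-<p_0<p_1<p_*$ such that $\beta_\dagger(p_0)<\nu<\beta_\dagger(p_1)$ and $z_1-z_0<z_0-z_-$. Choose $\alpha>0$ so small that

$$\nu c+\alpha\|\gamma_+\|<w_\dagger<(N-1)c-N\alpha\|\gamma_+\|\quad\text{at }p_1.\tag{9}$$

Let $n$ be the largest integer with $\epsilon R_n\le\rho$, and let $y=(z-z_*)/\epsilon$. Put

$$q_\Delta=\hat c\,\chi_n(y)+\alpha\,\omega\,\gamma_+\!\left(\frac{z-z_1}\epsilon\right).$$

Then $q_\Delta\rightharpoonup q$. By (1), we have the exact identity

$$Q^jq_\Delta=e^{-j\epsilon^2/8}\left[\hat c\,(G^j\chi_n)(y)+\alpha\,\omega\,(G^j\gamma_+)\!\left(\frac{z-z_1}\epsilon\right)\right].\tag{10}$$

Let $w_\Delta$ be candidates. In what follows, the constants in $O(\rho)$ are independent of $\rho$ and $\Delta$, and $o(1)$ refers to $\Delta\to0$ with $\rho$ fixed.

*Step 1: the limit.* Let $w$ be a limit point of the candidates. By Lemma 5 it solves $(E_{\tilde q})$, where $\tilde q=Lw-c\ge q$ on $J\cap\{w>0\}$ and $\tilde q=q$ elsewhere. Lemma 3 then gives $w\le w_\dagger+O(\rho)$.

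Consider a compact subset of $J\cap\{w>0\}$. Along the subsequence, $d_\Delta\ge q_\Delta$ eventually holds on a fixed neighborhood of this set, and $d_\Delta$ is bounded elsewhere. So on the set, by (4) and (10),

$$f_N\ge c(p_*)S_N(y)-O(\rho)-o(1),\qquad w_\Delta\le c(p_*)\beta_*+O(\rho)+o(1).$$

If $\rho$ is small, (P3) gives $f_N>w_\Delta$, and hence $d_\Delta=q_\Delta$. It follows that $\tilde q=q$. By Lemma 3, the whole family converges to the unique solution $w$ of $(E_q)$, and $\|w-w_\dagger\|=O(\rho)$.

For small $\rho$, and then small $\Delta$, we therefore have $w_\Delta>0$ on $[p_-,1]$ and $w_\Delta<\nu c$ on $[0,p_0]$. The preceding argument now shows that $d_\Delta=q_\Delta$ throughout $\{|z-z_*|\le2\rho\}$. By the second inequality in (9), $d_\Delta=q_\Delta$ also holds on a fixed neighborhood of $p_1$.

*Step 2: beliefs with $|y|\le R_n$.* Uniformly at these beliefs,

$$Q^jd_\Delta=\hat c\,G^j\chi_n+o(1),\qquad f_K-w_\Delta=c(p_*)(S_K-\beta_*)+O(\rho)+o(1).$$

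If $\chi_n(y)\le0$, then $d_\Delta\le0$, so 0 is stable and $f_0<w_\Delta$. If $\chi_n(y)>0$, then by (P1), 1 is stable and $f_1<w_\Delta$. The upper half of (5) follows from (P2) and (6).

*Step 3: the other beliefs in $(p_0,1)$.* We have $d_\Delta\ge q_\Delta-C1_{[0,p_-]}$ everywhere. Put $t=(N-1)\epsilon^2$. Since $N-1\ge2$, Lemma 8, (P4), and (10) give

$$Q^{N-1}q_\Delta\ge C^{-1}\omega\,e^{-(z-z_1)^2/2t}.$$

By (3), with $z'=z_+=z_1$, it follows that $Q^{N-1}d_\Delta\ge0$ at all these beliefs when $\Delta$ is small. So $N$ is stable, and $f_N\ge w_\Delta$.

Where $q_\Delta=0$, Lemma 6 applies. On the support of the extra block, $Qd_\Delta<0$ by Lemma 8(a), so that 0 or 1 is stable. Both $f_0$ and $f_1$ lie below $w_\Delta$ there, by (9).

Lemma 6 covers the remaining beliefs. By Lemma 2, $w_\Delta$ is an equilibrium payoff. *Q.E.D.*

### 5.3. *Better and Worse Limits*

THEOREM 11: *Let $N\ge3$. There is a continuum of limit payoffs with $w>w_\dagger$ on $[\underline p,1)$, and a continuum with $w<w_\dagger$ on $(\underline p,1)$. Each is the limit of a family of equilibrium payoffs defined for all small $\Delta$.*

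In the first case the cutoff lies strictly below $\underline p$. The referee thus induces experiments that are never made in the continuous-time equilibrium.

PROOF: Let $\gamma$ be either block. Choose $\ell$ so large that:

- $\gamma$ is supported in $(-\ell/2,\ell/2)$;
- $\sum_{i\ne0}|G\gamma(y-i\ell)|\le|G\gamma(y)|/2$ on the support of $\gamma$;
- $G^j\gamma(y)>0$ for $|y|\ge\ell/2$ and $1\le j<N$.

Put $\beta_*=3\nu/2$ and $\chi_n(y)=A\sum_{|i|\le n}\gamma(y-i\ell)$, with $A>0$.

The first two conditions give the sign requirement in (P1), and the third gives (P4). Any $y$ with $|y|\le R_n$ lies within $\ell/2$ of one center $i\ell$ and at least $\ell/2$ from the others. So the third condition and Lemma 8(b) give the sign requirement in (P2), with $K\in\{2,3\}$. Finally, $S_K=K\nu+O(A)$, so the remaining requirements hold when $A$ is small.

We thus have a pattern with mean $\lambda=A\ell^{-1}\int\gamma\ne0$. Lemma 10 yields a limit payoff with $Lw=c+\lambda\hat c$ on $J$, whereas $Lw_\dagger=c$ there. Lemma 3 gives the strict inequalities, with $\gamma_-$ producing the higher payoffs and $\gamma_+$ the lower ones. Different small values of $\rho$ give different limits. *Q.E.D.*

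## 6. THE SHADOW VALUE: LOWER BOUNDS

We now ask how small the shadow value can be. No convergence is assumed. Given equilibrium payoffs $w_\Delta$ along a sequence $\Delta\to0$, define their upper limit

$$w^*(p)=\limsup_{\Delta\to0,\ p'\to p}w_\Delta(p').$$

Put $\theta_0=(1+2\sqrt2)/7\approx0.547$.

THEOREM 12: *Let $p\in(0,1)$ and $w^*(p)>0$. Let $\phi$ be a $C^2$ function with $\phi\ge w^*$ near $p$ and $\phi(p)=w^*(p)$. Then:*

*(i) $L\phi(p)\ge\theta_0\,c(p)^+$;*

*(ii) if $w^*(p)\ge c(p)>0$, then $L\phi(p)>\frac23c(p)$.*

To see where $2/3$ comes from, let $v$ be the shadow value, and consider a belief at the crest of a ripple. Experimenting from there risks a fall into a trough. If $K$ experiments are to be worthwhile, the expected fall must be less than $Kv$. One more experiment spreads out the posterior, which may help it to miss the troughs. By (2), however, this reduces the expected fall by a fraction of at most about $1/(2K)$. The additional incentive is thus at most about $v/2$, and the cost cannot exceed about $3v/2$.

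PROOF: By adding a quartic term and changing $\phi$ away from $p$, we may assume that $\phi\in C^2[0,1]$ and that $\phi>w^*$ except at $p$. Put

$$x=\frac{\phi-w_\Delta-\inf(\phi-w_\Delta)}\tau\ge0.$$

Choose $p_\Delta$ with $x(p_\Delta)\le\tau$, and let $x_K=Q^Kx(p_\Delta)$. Along a subsequence that attains the upper limit at $p$, we have $p_\Delta\to p$ and $w_\Delta(p_\Delta)\to w^*(p)$. Write $v$, $c$, and $w^*$ for $L\phi(p)$, $c(p)$, and $w^*(p)$. At $p_\Delta$,

$$f_K=K(v-c/N)-x_K+o(1),\qquad Q^{K-1}d_\Delta=v-c+x_{K-1}-x_K+o(1).\tag{11}$$

By Lemma 2, some stable $K$ has $f_K\ge w_\Delta(p_\Delta)>0$. Hence $K\ge1$, and we may take $K$ to be constant along the subsequence. Thus

$$0\le x_K\le Kv-w^*-Kc/N+o(1).\tag{12}$$

If $c\le0$, then $w^*+Kc/N\ge w^*+c\ge0$. So $v\ge0$, as required.

Suppose that $c>0$. Stability gives $c-v\le x_{K-1}-x_K+o(1)$. If $K=1$, then $v\ge c$, because $x_0\to0$. If $K\ge2$, put $Y_K=K-1+\sqrt{K(K-1)}$, so that $\sqrt{K/(K-1)}=1+1/Y_K$. Since $x_K$ is bounded, (2) and (12) give $Y_K(c-v)\le Kv-w^*$. That is,

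$$\frac vc\ge\frac{Y_K+w^*/c}{Y_K+K}.$$

The ratio $Y_K/K$ increases with $K$, so the right side is at least $Y_2/(Y_2+2)=\theta_0$. If $w^*\ge c$, the right side exceeds $2/3$, because $Y_K>2K-3$. *Q.E.D.*

Part (i) yields a bound on payoffs. For $a\in(0,b)$, let $W=0$ on $[0,a]$, and let

$$W(p)=\frac{\theta_0}\kappa\int_a^p\frac{(p-x)\,c(x)^+}{x^2(1-x)^2}\,dx\qquad\text{for }p>a.$$

As $a$ rises from 0 to $b$, $W(1)$ falls from $\infty$ to 0. Fix $a$ so that $W(1)=h-s$. Then $W$ is convex, agrees with $\bar w$ at 0 and 1, and is not affine. Hence $W<\bar w$ on $(0,1)$. Neither $a$ nor $W$ depends on $N$.

COROLLARY 13: *For every $N$ and every sequence of equilibria with $\Delta\to0$, we have $w^*\le W$.*

Bolton and Harris's conclusion that large groups do not approach the full-information payoff, their Theorem 12(iii), therefore survives the loss of uniqueness.¹

PROOF: An upper semicontinuous function on an interval is convex if every $C^2$ function that touches it from above has a nonnegative second derivative at the point of contact. The function $w^*$ has this property, by Theorem 12 where it is positive, and trivially where it is zero. So $w^*$ is convex, and its zero set is an interval $[0,a^*]$.

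Let $V\in C^2(0,1)$ solve $LV=\theta_0c^+$. By Theorem 12 again, $w^*-V$ is convex on $(a^*,1)$. The function $V-W$ is also convex. Hence $w^*-W$ is convex on $[a^*,1]$, and it is nonpositive at both ends. *Q.E.D.*

¹ The same proof applies to $w_\dagger$, and shows that $\underline p\ge a$ for all $N$. This conflicts with the remark after their Theorem 12 that the cutoff tends to 0 as $N\to\infty$. The integral given there for the limiting value function diverges at 0. The statement of their theorem is unaffected.

## 7. THE SHADOW VALUE: SHARPNESS

Inequality (2) is nearly tight only when the trough is narrow and lies close to the current belief. To approach $2/3$, almost every belief in an interval must therefore lie close to a trough, on the scale of the number of experiments made at that belief. We arrange this by using troughs of many different sizes. In the next lemma, $D$ stands for the local ratio of value to cost, and $t$ for the number of experiments, treated as continuous.

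LEMMA 14: *For every $\theta>2/3$ there are a continuous function $D$ with period 1 and mean $\theta$, a finite set $\mathscr T\subset(0,\infty)$, and a number $\eta>0$, with the following property. For every $y$, some $t\in\mathscr T$ satisfies*

$$G^tD(y)\ge1+\eta,\qquad\int_0^tG^{t'}D(y)\,dt'\ge\eta.$$

PROOF: Fix $\vartheta\in(2/3,\theta)$. Say that a function $H\ge0$ *serves* $y$ at time $t$ if

$$G^tH(y)/t<\vartheta,\qquad-\partial_tG^tH(y)>1-\vartheta.\tag{13}$$

These conditions are unchanged if $H$, $y$, and $t$ are replaced by $k^{-2}H(k\,\cdot)$, $y/k$, and $t/k^2$.

For a point mass of size $\frac23\sqrt{2\pi}$ at 0, the left sides of (13) at $y=0$ and $t=1$ are $2/3$ and $1/3$. So there are $a>0$ and a smooth $H_0\ge0$, supported in $(-a,a)$, that serves all of $[-a,a]$ at time 1. Choose $B>2a$ so large that this remains true, with a fixed margin, when any collection of the translates $H_0(\cdot-iB)$, $i\ne0$, is added to $H_0$.

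We now work on the circle $\mathbb R/\mathbb Z$. Suppose that a smooth $H\ge0$ is supported in a finite union $X$ of closed arcs, and that it serves each point of $X$ at some time. Initially, $H=0$ and $X=\emptyset$. Take a large integer $n$, and put $k=nB$. For each grid point $i/n$ at distance at least $n^{-1/2}$ from $X$, add $k^{-2}H_0(k(y-i/n))$ to $H$, and add to $X$ the closed arc of radius $a/k$ about $i/n$.

The old set $X$ is still served when $n$ is large. Indeed, by compactness it is served with a margin at finitely many times, and the addition to $H$ tends uniformly to zero. The new arcs are served at time $k^{-2}$. Indeed, the old $H$ vanishes within distance $n^{-1/2}/2$ of them, so its contributions to the left sides of (13) tend to zero. Finally, the length of the complement of $X$ is multiplied by a factor that tends to $1-2a/B$.

After finitely many steps, the complement of $X$ has length less than $\theta-\vartheta$. Choose a continuous $g\ge0$ with mean $\theta-\vartheta$ such that $g\ge1$ off $X$. Put

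$$D=\vartheta-\tfrac12H''+g.$$

If $y\in X$ is served at time $t$, the heat equation gives

$$G^tD(y)\ge\vartheta-\partial_tG^tH(y)>1,\qquad\int_0^tG^{t'}D(y)\,dt'\ge\vartheta t-G^tH(y)>0.$$

If $y\notin X$, then $D(y)\ge1+\vartheta$, so both strict inequalities hold for small $t$. Compactness of the circle yields $\mathscr T$ and $\eta$. *Q.E.D.*

THEOREM 15: *Let $\theta>2/3$. For every sufficiently large $N$, there are a limit payoff $w$ and a belief $p_*\in(0,b)$ such that $w$ is smooth near $p_*$,*

$$c(p_*)<w(p_*)<(N-1)\,c(p_*),\qquad\text{and}\qquad Lw(p_*)=\theta\,c(p_*).$$

*If $\theta<1$, then $w>w_\dagger$ on $[\underline p,1)$. If instead $\theta\le2/3$, no such $w$ and $p_*$ exist for any $N$.*

The pattern has two layers. A stretched copy of $D$ makes a large number of experiments stable. A fine array of blocks makes zero or one experiment stable as well. The referee randomizes between the two.

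PROOF: The last claim follows from Theorem 12(ii). For the others, it suffices by Lemmas 10 and 3 to find, for all large $N$, a pattern with mean $\theta-1$ for some $\beta_*\in(1,N-1)$.

*Step 1: a periodic function.* Take $D$ and $\mathscr T$ from Lemma 14. Choose $\ell$ so that $\gamma_+$ satisfies the first two conditions in the proof of Theorem 11, neither of which involves $N$. Let $\Gamma=A\sum_{i\in\mathbb Z}\gamma_+(\cdot-i\ell)$, with $A$ so large that the mean $\Lambda$ of $\Gamma$ is at least $\|D\|$. For $M$ a multiple of $\ell$, put

$$\beta_*=2+\|\Gamma\|,\qquad e(y)=1+\Lambda-D(y/M)\ge0,\qquad\chi=\Gamma-e.$$

Then $1+\chi=D(\cdot/M)+(\Gamma-\Lambda)$, which has mean $\theta$. The function $\Gamma-\Lambda$ has period $\ell$ and mean zero, so $\|G^j(\Gamma-\Lambda)\|$ decays geometrically in $j$. Take $t\in\mathscr T$ and $K=\lceil tM^2\rceil$. As $M\to\infty$, uniformly in $y$,

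$$(G^{K-1}\chi)(My)\to G^tD(y)-1,\qquad\frac1{M^2}\sum_{j=0}^{K-1}\big(G^j(1+\chi)\big)(My)\to\int_0^tG^{t'}D(y)\,dt'.$$

Fix $M$ so large that at every point one of these finitely many numbers $K\ge2$ satisfies

$$G^{K-1}\chi\ge\eta/2,\qquad\sum_{j=0}^{K-1}G^j(1+\chi)\ge\beta_*+2.\tag{14}$$

As $j\to\infty$, $G^j(1+\chi)\to\theta$ uniformly. So for all large $N$, the second inequality in (14) also holds everywhere with $K=N$. We require in addition that $N$ exceed all the numbers $K$ above, and that $N\ge\beta_*+2+2\|\Gamma\|$.

*Step 2: truncation.* Put

$$\chi_n=A\sum_{|i|\le n}\gamma_+(\cdot-i\ell)-e\,1_{\{|y|\le R_n-2\sqrt n\}}.$$

This sequence has mean $\theta-1$. Condition (P1) holds by the choice of $\ell$ and $\beta_*$, since subtracting a nonnegative function can only help.

Suppose that $|y|\le R_n-\sqrt n$. Since $\chi_n\ge\chi$ on $[-R_n,R_n]$, we have $G^j\chi_n(y)\ge G^j\chi(y)-o(1)$ for $j<N$, uniformly as $n\to\infty$. Since $K\nu\ge K-1$, conditions (P2) and (P3) follow from (14).

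Suppose that $|y|>R_n-\sqrt n$. Let $x$ be the distance from $y$ to the nearest center $i\ell$ with $|i|\le n$. The subtracted term vanishes within distance $x+\sqrt n-\ell$ of $y$. So by Lemma 8, for $2\le j<N$ and large $n$,

$$G^j\chi_n(y)\ge\frac A8\varphi_j(x)-\|e\|\exp\left(-\frac{(x+\sqrt n-\ell)^2}{2j}\right)\ge\frac A{16}\varphi_j(x).$$

This gives (P4). It also gives $S_N\ge N-1-2\|\Gamma\|-o(1)$, and hence (P3). If $|y|\le R_n$, then $x\le\ell/2$, and (P2) holds with $K=N$. *Q.E.D.*

## 8. CONCLUSION

In short periods, the uniqueness of the symmetric equilibrium payoff under public randomization survives in the limit for two players and for no larger number. Indifference between value and cost gives way to an inequality, whose best constant is $2/3$ when the collective incentive is at least 1. The failure of large groups to reach the full-information payoff remains.

The analysis has three limitations. First, the constructions use the referee. We do not know whether symmetric equilibria with private randomization alone must converge to $w_\dagger$. Secondly, the patterns occupy a short interval of beliefs, so the payoff differences established here are strict but may be small. The best limit payoff, which is at most $W$, is not determined. Thirdly, $\theta_0$ is not claimed to be the best constant when the collective incentive is below 1.
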